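# Learning Joint Bidding and Geographical Load Balancing from Data: Price Uncertainty Is a Second Blessing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a price-taking cloud service provider (CSP) that buys electricity day-ahead at $N$ locations, routes its workloads once they are revealed, and knows their distribution only through $n$ independent past days. Its mismatch cost is what it pays beyond a CSP that knows the workloads in advance. If prices are fixed and $N\ge2$, no use of the data guarantees any finite multiple of the optimal mismatch cost. We show that price uncertainty can remove this obstacle, and we determine by how much. We assume that the operating cost is convex, that purchases can respond to the whole price vector (a single market or a package bid), and that prices are independent of workloads and have a continuous density $\varphi$ on the box of possible marginal values. We define an explicit index $K(\varphi)$. When it is finite, bidding the average past valuation has expected mismatch cost at most $(1+1/n)^K$ times the optimum, for every workload distribution and every $n$. When it is infinite, no rule has worst-case relative regret $O(1/n)$. If $\varphi$ is positive on the closed box, the minimax relative regret is $(K/2+o(1))/n$, and this bid attains it. Independent uniform prices give $K=N+1$.**

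## I. Introduction

Geographical load balancing (GLB) lowers the electricity bill of a CSP by sending work to datacenters where power is cheap [2]. Zhang, Deng, Chen and Wang [1] combined GLB with bidding in day-ahead markets and asked whether uncertainty helps or hurts. They proved that uncertain workloads raise the optimal cost and that uncertain prices lower it.

Their solution takes the workload distribution as an input. They pointed out that it must be estimated in practice, and observed in simulations that estimation errors cost little. This leaves a basic question open. *How much history does a flexible consumer need in order to bid almost optimally, if nothing is assumed about its workloads?*

Existing theory is discouraging. With a fixed price, even one datacenter faces a newsvendor problem whose minimax relative regret is of order $n^{-1/2}$ [5]. The known faster rates for this problem restrict the demand distribution [6]. With two datacenters and GLB, the worst-case relative regret is infinite (Proposition 3).

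We show that a condition on *prices* can replace all conditions on workloads. Intuitively, a small error in the bid changes the purchase only when the price is close to a break-even point. Under a spread-out price this is unlikely, and it is cheap when it happens. To use this intuition in a network we must control arbitrary nonsmooth convex costs, and do so relative to a benchmark that can be arbitrarily small. Our contributions are as follows.

▷ In Sec. III, we formulate data-driven bidding for a general convex operating cost, which includes GLB. Purchases may depend on the whole price vector, and prices are independent of workloads.

▷ In Sec. IV, we prove the main result, Theorem 1. For continuous price densities, an explicit index $K$ decides whether relative regret $O(1/n)$ is attainable. It gives the guarantee $(1+1/n)^K$ at every sample size. For positive densities it also gives the exact minimax constant $K/2$.

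▷ In Sec. V, we apply the method to the bidding curves of [1], to misspecified distributions, and to arbitrary workload sequences, for which the cumulative regret is logarithmic when $K<\infty$.

▷ In Sec. VI, we bound $K$ for several price models, including correlated ones. We also show that the guarantee fails if prices are fixed, or if routing is chosen before prices are seen.

## II. Electricity Market Preliminary

**Day-Ahead Market.** A buyer submits a bid, the market announces prices, and the buyer receives the quantities that its bid prefers at those prices. For one product, the bid is a non-increasing bidding curve. For several products cleared together, it is a package bid that states a value $w(q)$ for each purchase vector $q$. The buyer then receives a maximizer of $w(q)-p\cdot q$. Exclusive groups of block bids in European auctions are a finite version of this format [3]. We place no limit on the size of the bid.

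**Real-Time Market.** A shortfall at location $j$ is bought at the expected real-time price $\mu_j>0$. Unused energy is forfeited. Sec. V-A treats the price-dependent rebate of [1] for a single market.

## III. System Model and Problem Formulation

### A. Workload and Geographical Load Balancing

The CSP buys $q\in B=\prod_{j=1}^N[0,C_j]$, where $C_j>0$ is the capacity of datacenter $j$. It then observes the workloads $U=(U_i)$ and routes them, at cost

$$c_U(q)=\min_{x\in\mathcal X(U)}\ \sum_{i,j}z_{ij}x_{ij}+\sum_j\mu_j\Big(\sum_ix_{ij}-q_j\Big)^+. \tag{1}$$

Here $x_{ij}$ is the load sent from region $i$ to datacenter $j$, and $z_{ij}\ge0$ is a bandwidth price. The nonempty polytope $\mathcal X(U)$ encodes the service, locality, topology and capacity constraints.

The *valuation* $v(q)=c_U(0)-c_U(q)$ belongs to the class

$$\mathcal V=\{v:B\to\mathbb R\text{ concave}:\ v(0)=0,\ \ 0\le v(q+\delta e_j)-v(q)\le\mu_j\delta\},$$

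where the inequalities hold for all $j$ and all $\delta\ge0$ with $q,q+\delta e_j\in B$.

We work with all of $\mathcal V$. Thus (1) may also include convex delay costs, link capacities, or deferrable jobs, with $j$ indexing location–hour pairs. A day is a draw $v$ from an unknown distribution $\mathcal D$ on $\mathcal V$, with mean $\bar v$. Regional workloads may be discrete and arbitrarily dependent.

### B. Electricity Market Price and Mismatch Cost

Marginal values lie in the box $\Delta=\prod_j[0,\mu_j]$. The price vector $P$ is independent of $v$ and has a continuous density $\varphi$ on $\Delta$. Remark (iii) after Theorem 1 covers prices above $\mu_j$.

Let $\pi_v(p)=\max_{q\in B}\{v(q)-p\cdot q\}$, and let $q_v(p)$ be a maximizer. It is unique for almost every $p$, because the convex function $\pi_v$ is differentiable almost everywhere.

A *policy* is a measurable map $q:\Delta\to B$. Its *mismatch cost* on a day with valuation $v$ is

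$$L(q,v)=\int_\Delta\big[\pi_v(p)-v(q(p))+p\cdot q(p)\big]\varphi(p)\,dp\ \ge0 .$$

For a bid $w\in\mathcal V$ we write $L(w,v)=L(q_w,v)$.

A CSP that knows $\mathcal D$ bids $\bar v$ and incurs

$$\Gamma=\min_q\mathbb E\,L(q,v)=\mathbb E\,L(\bar v,v).$$

This is the expected value of perfect workload information, that is, the whole cost of workload uncertainty. Since $L(w,v)-L(\bar v,v)$ is affine in $v$, every bid $w$ satisfies

$$\mathbb E\,L(w,v)-\Gamma=L(w,\bar v). \tag{2}$$

### C. Problem Formulation

A *rule* maps independent samples $v_1,\dots,v_n\sim\mathcal D$ to a policy $\hat q$. It may randomize and may know $\varphi$. Its *relative regret* is the least $R$ such that

$$\mathbb E\,L(\hat q,v)\le(1+R)\,\Gamma\qquad\text{for every }\mathcal D, \tag{3}$$

where $v$ is a fresh sample. Let $R_n^*$ be the infimum of the relative regret over all rules.

The *sample-average bid* is $\hat v_n=\frac1n\sum_{i=1}^nv_i$, and $R_n^{\rm SA}$ denotes its relative regret. This bid does not use $\varphi$. Under (1), evaluating $q_{\hat v_n}(p)$ means solving one linear program.

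The total cost is the mismatch cost plus the nonnegative cost of a CSP that knows the workloads in advance. Hence (3) also bounds the ratio of total costs by $1+R$.

## IV. An Asymptotically Optimal Data-Driven Bid

### A. Main Result and Approach Sketch

Define the *price index*

$$K=K(\varphi)=\sup_{p,y\in\Delta,\ \varphi(p)>0}\ \frac{\varphi(p)}{\int_0^1r^N\varphi\big(y+r(p-y)\big)\,dr}. \tag{4}$$

It measures how quickly probability is lost when a price $p$ is moved toward a possible marginal value $y$.

***Theorem 1:*** Consider the model of Sec. III, with a continuous price density $\varphi$ on $\Delta$.

(a) If $K<\infty$, then $\mathbb E\,L(\hat v_n,v)\le(1+1/n)^K\,\Gamma$ for every $\mathcal D$ and every $n\ge1$.

(b) $\liminf_{n\to\infty}nR_n^*\ge K/2$. This includes the case $K=\infty$.

(c) If $\varphi>0$ on $\Delta$, then $K<\infty$ and

$$\lim_{n\to\infty}nR_n^*=\lim_{n\to\infty}nR_n^{\rm SA}=K/2 .$$

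**Remarks.** (i) By (a) and (b), $R_n^*=O(1/n)$ if and only if $K<\infty$.

(ii) The bound in (a) does not involve the capacities, the routing network or the scale of the workloads. For three datacenters, independent uniform prices and 48 days of history, the factor is $(49/48)^4<1.09$.

(iii) If $P_j$ can exceed $\mu_j$, condition on $J=\{j:P_j<\mu_j\}$. It is optimal to buy nothing outside $J$, and both sides of (a) are averages over $J$. So (a) holds with the largest index of the conditional densities, provided that they extend continuously to their boxes.

For (a), we show that adding a day to the sample can reduce the mismatch cost *on that day* by at most a factor $(1+1/n)^K$. For (b), we turn any pair $(p,y)$ in (4) into a hard instance with two scenarios. Part (c) needs a second-order expansion that is uniform in $\mathcal D$, and is proved in Appendix B.

### B. Upper Bound: How Much One Day Can Help Itself

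We first reduce to smooth valuations. The following proposition is proved in Appendix A.

***Proposition 1:*** For each $\epsilon>0$ there is a map $v\mapsto v^\epsilon$ from $\mathcal V$ to $C^\infty(\mathbb R^N)$ that commutes with averages and has the following properties.

1) The Hessian of $v^\epsilon$ is negative definite, and $\nabla v^\epsilon$ is a diffeomorphism from $\mathbb R^N$ onto the interior of $\Delta$. For fixed $\epsilon$, the first and second derivatives are uniformly bounded.

2) Define $\pi$, $q$ and $L$ for smoothed valuations by maximizing over $\mathbb R^N$. Then $L(w^\epsilon,v^\epsilon)$ is uniformly bounded and tends to $L(w,v)$ as $\epsilon\to0$.

By dominated convergence, it suffices to prove inequalities between expected mismatch costs for smoothed valuations, with constants independent of $\epsilon$. We drop the superscript.

Write $M_w=-\nabla^2w$ and $\operatorname{adj}M=(\det M)M^{-1}$. For $z\ne0$, the number $\langle\operatorname{adj}(M)z,z\rangle$ equals $|z|^2$ times the determinant of the quadratic form $M$ restricted to $z^\perp$. Therefore, for positive definite matrices and $r>0$,

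$$M'\succeq rM\quad\Longrightarrow\quad\operatorname{adj}M'\succeq r^{N-1}\operatorname{adj}M. \tag{5}$$

Define the nonnegative quadratic form

$$Q_w(u)=\int_{\mathbb R^N}\big\langle\operatorname{adj}(M_w)\nabla u,\nabla u\big\rangle\,\varphi(\nabla w)\,dq .$$

***Lemma 1:*** Let $w,v$ be smoothed valuations, $u=v-w$ and $w_t=w+tu$. Then

$$L(w,v)=\int_0^1(1-t)\,Q_{w_t}(u)\,dt. \tag{6}$$

*Proof:* Fix $p$ in the interior of $\Delta$. Let $q_t=q_{w_t}(p)$ and $f(t)=\pi_{w_t}(p)$. Differentiating $\nabla w_t(q_t)=p$ gives $\dot q_t=M_{w_t}^{-1}\nabla u(q_t)$. Hence $f'(t)=u(q_t)$ and $f''(t)=\langle M_{w_t}^{-1}\nabla u,\nabla u\rangle(q_t)\ge0$.

The mismatch cost at price $p$ is

$$\pi_v(p)-v(q_0)+p\cdot q_0=f(1)-f(0)-f'(0)=\int_0^1(1-t)f''(t)\,dt.$$

Integrate against $\varphi$ and exchange the integrals. For each $t$, substitute $p=\nabla w_t(q)$, whose Jacobian is $\det M_{w_t}$. ■

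***Lemma 2:*** If $K<\infty$, smoothed valuations satisfy $Q_w(v-w)\le K\,L(w,v)$.

*Proof:* Put $r=1-t$ in (6). Since $v$ is concave, $M_{w_t}\succeq rM_w$. Also $\nabla w_t=\nabla v+r(\nabla w-\nabla v)$. By (5),

$$L(w,v)\ge\int_{\mathbb R^N}\big\langle\operatorname{adj}(M_w)\nabla u,\nabla u\big\rangle\int_0^1r^N\varphi\big(\nabla v+r(\nabla w-\nabla v)\big)\,dr\,dq .$$

By (4) with $p=\nabla w(q)$ and $y=\nabla v(q)$, the inner integral is at least $\varphi(\nabla w)/K$. ■

***Lemma 3:*** If $K<\infty$, then for all $w,v\in\mathcal V$ and $t\in[0,1)$,

$$L\big((1-t)w+tv,\ v\big)\ge(1-t)^K\,L(w,v). \tag{7}$$

*Proof:* Pass to smoothed valuations and let $\ell(t)=L(w_t,v)$. Lemma 1 for the pair $(w_t,v)$ gives

$$\ell(t)=\int_t^1(1-s)\,Q_{w_s}(u)\,ds .$$

Since $\ell(0)<\infty$, the function $\ell$ is absolutely continuous.

Lemma 2 for the same pair gives $(1-t)^2Q_{w_t}(u)\le K\ell(t)$. Thus $-\ell'(t)\le K\ell(t)/(1-t)$ almost everywhere, and so $\ell(t)(1-t)^{-K}$ is non-decreasing. ■

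*Proof of Theorem 1(a):* The bid $\hat v_m$ minimizes the total mismatch cost on the first $m$ days. By symmetry, for each $i\le m$,

$$\mathbb E\,L(\hat v_m,v_i)=\mathbb E\,\frac1m\sum_{k=1}^mL(\hat v_m,v_k)\le\mathbb E\,\frac1m\sum_{k=1}^mL(\bar v,v_k)=\Gamma. \tag{8}$$

Apply (7) with $w=\hat v_n$, $v=v_{n+1}$ and $t=1/(n+1)$. This gives

$$L(\hat v_n,v_{n+1})\le(1+1/n)^K\,L(\hat v_{n+1},v_{n+1}).$$

Take expectations and use (8). ■

### C. Lower Bound: Two Scenarios Are Enough

We return to unsmoothed valuations. For $v^0,v^1\in\mathcal V$, let $v^\theta=(1-\theta)v^0+\theta v^1$ and

$$\Psi(\theta)=\int_\Delta\pi_{v^\theta}(p)\,\varphi(p)\,dp .$$

For each $p$, the integrand is convex in $\theta$.

***Lemma 4:*** Let $0<\theta_0<1$ and $\kappa>0$. If $\Psi(\theta)-\kappa\theta^2/2$ is convex on $[0,\theta_0]$, then

$$\liminf_{n\to\infty}nR_n^*\ge\frac{\kappa(1-\theta_0)^2}{2L(v^0,v^1)} .$$

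*Proof:* Let $v^1$ occur with probability $\theta$, and $v^0$ otherwise. The bid $v^0$ has no mismatch cost in scenario $v^0$, so $\Gamma\le\theta L(v^0,v^1)$.

The excess cost of a fixed policy over $\Gamma$ is $\Psi(\theta)$ minus an affine function of $\theta$, and it is nonnegative. It is therefore at least $\kappa(\theta-\hat\theta)^2/2$ on $[0,\theta_0]$, where $\hat\theta$ is its minimizer on that interval. A rule with relative regret $R$ thus yields an estimator $\hat\theta$ with

$$\tfrac\kappa2\,\mathbb E_\theta(\hat\theta-\theta)^2\le R\,\theta_0\,L(v^0,v^1)\qquad\text{for all }\theta\le\theta_0 .$$

Fix a smooth prior supported in $[(1-\theta_0)\theta_0,\theta_0]$, with finite Fisher information $I_0$. The van Trees inequality [18] states that the Bayes mean squared error from $n$ Bernoulli samples is at least

$$\Big(n\,\mathbb E\tfrac1{\theta(1-\theta)}+I_0\Big)^{-1}.$$

On the support of the prior, $\theta(1-\theta)\ge\theta_0(1-\theta_0)^2$. Combine the two bounds and let $n\to\infty$. ■

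*Proof of Theorem 1(b):* Fix distinct interior points $p_0,y$ of $\Delta$ with $\varphi(p_0)>0$. By continuity, such pairs approach the supremum in (4). We construct two valuations whose disagreement matters mainly in a narrow cone from $y$ to $p_0$.

*Step 1: The instance.* Let $\Sigma$ be a small $(N-1)$-simplex that contains $p_0$ and is orthogonal to $p_0-y$. Let $S=\operatorname{conv}(\{y\}\cup\Sigma)$, which lies in the interior of $\Delta$.

Let $b_1(p),\dots,b_N(p)$ be the barycentric coordinates of $p$, with respect to $S$, that correspond to the vertices of $\Sigma$. Put $r(p)=\sum_ib_i(p)$. Then $S=\{b_i\ge0\ \forall i,\ r\le1\}$ and $b_i(y)=0$. For a large number $m$, define

$$H_0=\max\{0,\ r-1,\ -mb_1,\dots,-mb_N\},\qquad H_1=\max\{r,\ -mb_1,\dots,-mb_N\}.$$

Note that $H_1\ge0$ and $H_1(y)=0$.

Let $q^\circ$ be the center of $B$. Choose $\zeta>0$ so small that $q^\circ-\zeta\nabla h\in B$ for every affine function $h$ listed in the two maxima. Set

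$$v^k(q)=\min_{p\in\Delta}\big\{\zeta H_k(p)+p\cdot(q-q^\circ)\big\},\qquad k=0,1 .$$

These functions belong to $\mathcal V$ up to additive constants, which affect no mismatch cost.

The definition gives $\pi_{v^k}(p)\le\zeta H_k(p)-p\cdot q^\circ$. Also, if $h\le H_k$ is affine and $q^\circ-\zeta\nabla h\in B$, then

$$q=q^\circ-\zeta\nabla h\quad\Longrightarrow\quad v^k(q)-p\cdot q\ge\zeta h(p)-p\cdot q^\circ. \tag{9}$$

Hence $\pi_{v^k}(p)=\zeta H_k(p)-p\cdot q^\circ$. The optimal purchase is $q^\circ-\zeta\nabla h$, where $h$ is the piece of $H_k$ that is active at $p$.

*Step 2: Curvature.* We claim that for all $p\in S$ and all sufficiently small $\theta$,

$$\pi_{v^\theta}(p)=\zeta\big(r(p)-1+\theta\big)^+-p\cdot q^\circ. \tag{10}$$

The purchases $q^\circ$ and $q^\circ-\zeta\nabla r$ give "$\ge$", by (9).

For "$\le$", let $p'=y+(p-y)/(1-\theta)$, which lies in $\Delta$ for small $\theta$. Use $p'$ in the minimum defining $v^0$, and $y$ in the minimum defining $v^1$. This gives

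$$v^\theta(q)-p\cdot q\le\zeta(1-\theta)H_0(p')-p\cdot q^\circ .$$

Since $b_i(p')=b_i(p)/(1-\theta)\ge0$, the right side equals that of (10).

Under the measure $\varphi\,dp$ restricted to $S$, the coordinate $r$ has the continuous density

$$\omega(r)=N\,\mathrm{vol}(S)\,r^{N-1}\,\operatorname*{avg}_{\sigma\in\Sigma}\varphi\big(y+r(\sigma-y)\big).$$

By (10), the contribution of $S$ to $\Psi$ has second derivative $\zeta\omega(1-\theta)$. The remaining contribution is convex. So Lemma 4 applies for small $\theta_0$, with $\kappa\to\zeta\omega(1)$ as $\theta_0\to0$.

*Step 3: Mismatch cost.* We bound the mismatch cost of the bid $v^0$ in scenario $v^1$ at price $p$. We use (9) and distinguish which piece of $H_0$ is active.

- If $0$ is active, then $p\in S$. Taking $h=0$ bounds the cost by $\zeta r(p)$.
- If $r-1$ is active, then $H_1(p)=r(p)$. Taking $h=r$ shows that the cost is zero.
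- If $-mb_i$ is active, taking $h=-mb_i$ bounds the cost by $\zeta(r+mb_i)^+\le\zeta$. This is nonzero only where $0\le-mb_i<r$, a subset of $\Delta$ of volume $O(1/m)$.

Therefore $L(v^0,v^1)\le\zeta\big(\int_0^1r\,\omega(r)\,dr+O(1/m)\big)$.

The factor $\zeta$ cancels in Lemma 4. Letting $\theta_0\to0$ and then $m\to\infty$ gives

$$\liminf_{n\to\infty}nR_n^*\ge\frac{\omega(1)}{2\int_0^1r\,\omega(r)\,dr}.$$

As $\Sigma$ shrinks to $p_0$, the right side tends to half of the ratio in (4). ■

**Remark.** For independent uniform prices, the simplest GLB network is already extremal. Take $\mu_j=C_j=1$ and one region, whose workload is 0 or 1 and can be routed anywhere for free. Then $v^0=0$ and $v^1=\min\{1,\sum_jq_j\}$, so $\pi_{v^\theta}(p)=(\theta-\min_jp_j)^+$. It follows that $\Psi''(0)=N$ and $L(v^0,v^1)=N/(N+1)$. Lemma 4 gives the constant $(N+1)/2$. The same pair attains equality in (7).

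## V. Practical Considerations

### A. Bidding Curves with a Rebate

Consider one market of [1], with demand $V\le C$ and rebate $\beta p$ per unused unit, where $0\le\beta<1$. At a price $p<\mu$, the mismatch cost is

$$(\mu-\beta p)\big[\tau(q-V)^++(1-\tau)(V-q)^+\big],\qquad\tau=\frac{(1-\beta)p}{\mu-\beta p}.$$

The bracket is our mismatch cost for $N=1$, valuation $\min\{q,V\}$ and price $\tau\in[0,1]$.

Let $f_P$ be the price density, and take $\varphi(\tau)\propto(\mu-\beta p)f_P(p)\,dp/d\tau$. The sample-average bid is then the optimal curve of [1, Theorem 2], computed from the empirical demand distribution. If this $\varphi$ is continuous with finite index, Theorem 1(a) applies to that curve.

### B. Imperfect Probability Distributions

A relative error in the workload distribution has only a second-order effect.

***Corollary 1:*** Let $K<\infty$. Suppose that the CSP bids the mean $w$ of a distribution $\mathcal D'$ whose density $\lambda=d\mathcal D'/d\mathcal D$ satisfies $|\lambda-1|\le\gamma<1$. Then

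$$\mathbb E\,L(w,v)\le\Big(1+\frac K2\cdot\frac{1+\gamma}{1-\gamma}\,\gamma^2\Big)\Gamma .$$

*Proof:* Pass to smoothed valuations. Let $\mathbb E_s$ denote expectation under the density $\lambda_s=1+s(\lambda-1)$, and let $w_s=\mathbb E_sv$. Then $w-\bar v=\mathbb E_s\big[\frac{\lambda-1}{\lambda_s}(v-w_s)\big]$. By the Cauchy–Schwarz inequality and Lemma 2,

$$Q_{w_s}(w-\bar v)\le\frac{\gamma^2}{1-\gamma}\,K\,\mathbb E_sL(w_s,v).$$

Moreover, $\mathbb E_sL(w_s,v)\le\mathbb E_sL(\bar v,v)\le(1+\gamma)\Gamma$. By (2) and (6), the excess cost is $\int_0^1s\,Q_{w_s}(w-\bar v)\,ds$, and the claim follows. ■

### C. Non-Stationary Workloads

Inequality (7) is deterministic, so it also applies when workloads follow no distribution at all. Let $G=\sum_j\mu_jC_j$, which bounds every mismatch cost.

***Corollary 2:*** Suppose that every day's price has density $\varphi$, with $K<\infty$. For any sequence $v_1,\dots,v_T\in\mathcal V$ and any first bid $\hat v_0\in\mathcal V$,

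$$\sum_{t=1}^TL(\hat v_{t-1},v_t)-\min_q\sum_{t=1}^TL(q,v_t)\le KG(1+\ln T).$$

*Proof:* The be-the-leader inequality [10], which follows by induction on $T$, states that $\sum_tL(\hat v_t,v_t)\le\min_q\sum_tL(q,v_t)$. Taking $y=p$ in (4) shows that $K\ge1$. By (7),

$$L(\hat v_{t-1},v_t)-L(\hat v_t,v_t)\le\big(1-(1-1/t)^K\big)G\le KG/t .$$

For $t=1$ this bound is trivial. Sum over $t$. ■

## VI. Impacts of Price Uncertainty

### A. Values of the Price Index

***Proposition 2:*** Let $\varphi$ be a continuous density on $\Delta$.

1) $K\ge N+1$, with equality exactly for the uniform density.

2) If $|\ln\varphi(p)-\ln\varphi(p')|\le\Lambda\max_j|p_j-p'_j|/\mu_j$ on $\Delta$, then $K\le N+1+\Lambda$.

3) If the $P_j/\mu_j$ are independent $\mathrm{Beta}(a_j,b_j)$ with $a_j,b_j\ge1$, then $K\le1+\sum_j\max\{a_j,b_j\}$.

4) Let $P^0$ have any distribution on $\Delta$, let $Y$ be uniform on $\Delta$, and let $W\sim\mathrm{Beta}(N+1,k)$ with $k>0$, all independent. Then $P=(1-W)P^0+WY$ has $K\le(N+1)/\mathbb EW$.

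5) If $\varphi$ vanishes on a nonempty open subset of $\Delta$, then $K=\infty$.

*Proof:* For 1), let $p$ maximize $\varphi$. The ratio in (4) is then at least $N+1$, and equality for all $y$ forces $\varphi$ to be constant. A constant density gives exactly $N+1$.

For 2)–4), note that $K\le N+1+k$ whenever

$$\varphi\big(y+r(p-y)\big)\ge r^k\varphi(p)\qquad\text{for all }p,y\in\Delta,\ r\in(0,1]. \tag{11}$$

In 2), condition (11) holds with $k=\Lambda$, since $e^{-(1-r)}\ge r$.

In 3), moving toward $y$ decreases at most one of $p_j$ and $\mu_j-p_j$, and leaves it at least $r$ times its old value. So (11) holds with $k=\sum_j(\max\{a_j,b_j\}-1)$.

In 4), the density given $P^0$ is a constant times $(1-g(p))^k$, where $g(p)=\min\{t\ge0:p\in(1-t)P^0+t\Delta\}$. The function $1-g$ is continuous, concave and nonnegative on $\Delta$, so (11) holds. Mixtures preserve (11), and $N+1+k=(N+1)/\mathbb EW$.

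For 5), take $y$ at distance $d>0$ from $\{\varphi>0\}$. Let $p$ maximize $\varphi$ among the points within distance $d+\delta$ of $y$. The ratio in (4) is at least $(d+\delta)/\delta$. Let $\delta\to0$. ■

Item 2) covers normal distributions truncated to $\Delta$, whether or not the prices are correlated. Item 4) shows that any joint price distribution has a finite index once a random share of uniform noise is blended in.

### B. Fixed Prices and Fixed Routing

The guarantee needs both uncertain prices and decisions that respond to them.

***Proposition 3:*** For every $n$, the following hold with two datacenters.

1) There is a fixed price vector at which every rule has infinite relative regret.

2) Suppose that routing fractions are chosen before prices are seen, as in [1]. There are independent uniform prices under which every rule has a worst-case total cost ratio of at least $36/31$, against the best fractions and curves for the true distribution.

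*Proof:* 1) Let $\mu_j=C_j=1$ and $p=(\frac12,\frac12)$. Under $\mathcal D_j$, a unit job can run anywhere with probability $\frac12$, and can run only at datacenter $j$ otherwise. Buying one unit at $j$ shows that $\Gamma=0$.

With probability $2^{-n}$ under either distribution, the sample contains only flexible jobs. For any purchase, the mismatch costs of the two pinned scenarios sum to 1. So the expected mismatch cost is positive under $\mathcal D_1$ or under $\mathcal D_2$.

2) Take one region, free routing and no rebate. Let $\mu_1=1$ and $\mu_2=\frac34$, with $P_1$ uniform on $[0,1]$ and $P_2$ uniform on $[0,3]$. A unit of load that is needed with probability $\theta$ costs $\mathbb E\min\{P_j,\mu_j\theta\}$ under the best curve, and no less under any other.

Compare two hypotheses: $U\equiv1$, and $U=1$ plus an extra load $m/\delta$ with probability $\delta$. Both can be rescaled to fit the capacities. Let $a$ be the expected fraction sent to datacenter 2 when all $n$ samples equal 1.

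Under the first hypothesis, the unit costs are $\frac12$ and $\frac{21}{32}$, so the ratio is at least $1+5a/16$. Under the second, as $\delta\to0$ and $m\to\infty$, the ratio is at least

$$\frac{(1-a)\mu_1+a\mu_2}{\mu_2}-o(1)=1+\frac{1-a}3-o(1).$$

The larger of the two bounds is at least $36/31-o(1)$. ■

In the markets of item 2), price-responsive routing with a package bid has ratio at most $(1+1/n)^3$ against its own optimum, by Remark (iii).

## VII. Related Work

Tab. I summarizes the closest results.

**Bidding and GLB.** The two-settlement model and the blessing-or-curse question come from [1], which treats distributions as known. Hübner and Hug [3] study package bids for a known valuation, and bound the loss caused by limiting the number of packages.

**Data-Driven Newsvendor.** Levi, Roundy and Shmoys [4] gave distribution-free relative guarantees. Besbes and Mouchtaki [5] found the minimax relative regret for one product at a fixed price, which is asymptotic to a constant times $n^{-1/2}$. Chen and Ma [6] obtained the rates between $n^{-1/2}$ and $n^{-1}$ from conditions on demand.

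For one product and a uniformly distributed cost ratio, the mismatch cost is the continuous ranked probability score, up to a constant factor. The exact factor $1+1/n$ is known for this case in weather forecasting [14], [15]. It agrees with Theorem 1(c) at $K=2$.

**Sample Average Approximation.** General bounds for stochastic programs have order $n^{-1/2}$. They are additive, or relative to the total cost, and faster rates are obtained under growth conditions on the objective [7], [8]. Yang and Yuan [9] give a recent geometric account for linear objectives. We know of no earlier bound relative to the value of perfect information that holds for every convex recourse function with bounded marginal values and every scenario distribution.

**Random Linear Perturbations.** It is well known that a random linear term stabilizes an optimizer. This underlies follow-the-perturbed-leader [10], [11] and objective perturbation in differential privacy [12]. For suitable noise distributions, the stability bounds in [11] already imply *additive* errors of order $1/n$ for the perturbed objective. These scale with the Lipschitz constant and the size of the decision set, so they give no guarantee relative to $\Gamma$. Abernethy *et al.* [13] obtain multiplicative stability for smooth losses with rank-one Hessians. Lemma 3 needs neither assumption. The leave-one-out step (8) is standard.

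**Geometry.** Formula (6) is a weighted real version of Aubin's $J$-functional in Kähler geometry [16]. For uniform $\varphi$, Lemma 3 is an analogue of Ding's scaling inequalities for that functional [17]. Condition (11) is a measure contraction property [19]. The contributions here are the index (4), the use of these ideas for sampling, and the matching minimax bounds.

TABLE I. Guarantees with no assumption on the demand distribution.

| Reference | Prices | Problem | Guarantee |
|---|---|---|---|
| [1] | random | bidding and GLB | distribution assumed known |
| [5] | fixed | one product | relative, $\Theta(n^{-1/2})$ |
| [14], [15] | uniform cost ratio | one product | relative, $1/n$ |
| [11] | added noise | Lipschitz losses | additive |
| This work | positive continuous density | convex recourse, $N$ products | relative, $(K/2+o(1))/n$, minimax |

## VIII. Concluding Remarks

Price uncertainty lowers a flexible consumer's expected bill [1]. We have shown that it can also make the consumer's own workloads easier to learn, and that the index $K$ measures this effect.

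Our results have limitations. The CSP is a price taker, and prices are independent of workloads. The guarantees hold in expectation. For $N\ge2$, we need purchases that respond to all prices, and we do not cover price-dependent rebates. In particular, we prove no guarantee for separate bidding curves followed by dynamic routing. Finally, for densities that touch zero but have a finite index, we determine the minimax constant only within a factor of two.

## Appendix

### A. Proof of Proposition 1

*Proof:* Let $\chi(q)=\sum_j\mu_j\min\{q_j,0\}$, and let $[q]$ be the coordinatewise projection of $q$ onto $B$. The slope bounds in $\mathcal V$ give

$$\tilde v(q):=v([q])+\chi(q)=\max_{q'\in B}\{v(q')+\chi(q-q')\}.$$

The first expression is affine in $v$. The second shows that $\tilde v$ is concave, with supergradients in $\Delta$. Let $v^\epsilon$ be the convolution of $\tilde v$ with the Gaussian density of covariance $\epsilon^2I$. The derivative bounds follow because $\nabla\tilde v$ is bounded.

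The difference $\tilde v-\chi$ is bounded, and $\chi(e)+\chi(-e)<0$ for every $e\ne0$. So $\tilde v$ is affine on no line. Hence $-\partial_e^2\tilde v$ is a nonzero nonnegative measure, and its Gaussian convolution is strictly positive. This proves that the Hessian of $v^\epsilon$ is negative definite.

It follows that $\nabla v^\epsilon$ is an injective local diffeomorphism, with open image in $\Delta$. For $p$ in the interior of $\Delta$, we have $v^\epsilon(q)-p\cdot q\to-\infty$ as $|q|\to\infty$. A maximizer therefore exists, and $p$ is in the image. This proves 1).

For interior $p$, all maximizers of $\tilde w(q)-p\cdot q$ lie in $B$, and for almost every $p$ there is only one. Since $w^\epsilon\to\tilde w$ uniformly, $q_{w^\epsilon}(p)\to q_w(p)$ at every such $p$. The same holds for $v$. The mismatch cost at each price is at most

$$2\sup|v^\epsilon-w^\epsilon|\le2\sum_j\mu_jC_j .$$

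Dominated convergence gives 2). ■

### B. Proof of Theorem 1(c)

*Proof:* Let $\varphi_{\min}>0$ and $\varphi_{\max}$ be the extreme values of $\varphi$. Then $K\le(N+1)\varphi_{\max}/\varphi_{\min}<\infty$. In view of part (b), it remains to show that $\limsup nR_n^{\rm SA}\le K/2$.

We work with smoothed valuations. The constants below do not depend on $\mathcal D$, $n$ or $\epsilon$. At a point $q$, write

$$Z_i=\nabla v_i-\nabla\bar v,\qquad\bar Z=\frac1n\sum_{i=1}^nZ_i,\qquad M_i=M_{v_i},\qquad M^s=(1-s)M_{\bar v}+\frac sn\sum_{i=1}^nM_i .$$

The $Z_i$ are independent, have mean zero, and satisfy $|Z_i|\le\operatorname{diam}\Delta$. By (2) and (6), the expected excess cost is

$$\mathbb E\,L(\hat v_n,\bar v)=\int_0^1s\ \mathbb E\int\big\langle\operatorname{adj}(M^s)\bar Z,\bar Z\big\rangle\,\varphi(\nabla\bar v+s\bar Z)\,dq\,ds. \tag{12}$$

*Step 1: Polarization.* Let $\mathsf A(X_1,\dots,X_{N-1})$ be the symmetric multilinear form with $\mathsf A(X,\dots,X)=\operatorname{adj}X$. For $N=1$, set $\mathsf A=1$.

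The number $\langle\mathsf A(X_1,\dots,X_{N-1})z,z\rangle$ is $|z|^2$ times the mixed discriminant of the restrictions of the $X_k$ to $z^\perp$. Mixed discriminants of positive semidefinite matrices are nonnegative [20]. So on such matrices, $\mathsf A$ is positive semidefinite and is monotone in each argument.

For a tuple $I=(i_1,\dots,i_{N-1})$, put $\mathsf A_I=\mathsf A(M_{i_1},\dots,M_{i_{N-1}})$. Draw the entries of $I$ independently as follows. With probability $s$, an entry is uniform on $\{1,\dots,n\}$. Otherwise it labels a fresh sample from $\mathcal D$ that is used nowhere else. Since $\mathbb EM_i=M_{\bar v}$, multilinearity gives

$$\operatorname{adj}(M^s)=\mathbb E[\mathsf A_I\mid v_1,\dots,v_n]. \tag{13}$$

*Step 2: A bound on every term.* We claim that for every fixed tuple $I$ and index $a$, with repetitions allowed,

$$\mathbb E\int\langle\mathsf A_IZ_a,Z_a\rangle\,dq\le c_1\Gamma,\qquad c_1=\frac{4K(N+1)^{N-1}}{\varphi_{\min}}. \tag{14}$$

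Relabel the samples so that all these indices lie in $\{1,\dots,N\}$. Let $v_0$ be one more independent sample, and let $h$ be the average of $v_0,\dots,v_N$.

By Jensen's inequality, replacing $Z_a$ with $\nabla(v_a-v_0)$ can only increase the left side of (14). Since $M_i\preceq(N+1)M_h$, we have $\mathsf A_I\preceq(N+1)^{N-1}\operatorname{adj}M_h$. The left side is therefore at most

$$\frac{(N+1)^{N-1}}{\varphi_{\min}}\,\mathbb E\,Q_h(v_a-v_0).$$

By Lemma 2 and (8),

$$\mathbb E\,Q_h(v_a-v_0)\le2\,\mathbb E\,Q_h(v_a-h)+2\,\mathbb E\,Q_h(v_0-h)\le4K\Gamma .$$

This proves (14).

*Step 3: Freezing the density.* Fix $\delta>0$. By uniform continuity and positivity of $\varphi$, there is $\rho>0$ such that

$$\varphi(\nabla\bar v+s\bar Z)\le(1+\delta)\varphi(\nabla\bar v)+\varphi_{\max}\mathbf 1\{|\bar Z|>\rho\}. \tag{15}$$

We bound the two resulting parts of (12) separately.

*Step 4: The main part.* Let $a,a'$ be independent and uniform on $\{1,\dots,n\}$. By (13),

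$$\mathbb E\int\langle\operatorname{adj}(M^s)\bar Z,\bar Z\rangle\varphi(\nabla\bar v)\,dq=\mathbb E\int\langle\mathsf A_IZ_a,Z_{a'}\rangle\varphi(\nabla\bar v)\,dq .$$

Condition on the indices. By (14) and the Cauchy–Schwarz inequality, each term is absolutely integrable and has absolute value at most $\varphi_{\max}c_1\Gamma$. There are three cases.

- Suppose that $a\ne a'$ and at least one of them is absent from $I$. The term vanishes, because that factor is independent of the others and has mean zero.
- Suppose that $a=a'$ and $i_1,\dots,i_{N-1},a$ are distinct. The term equals $\mathbb E\,Q_{\bar v}(v_a-\bar v)$, which is at most $K\Gamma$ by Lemma 2. This case has probability at most $1/n$.
- In every other case, the $N+1$ indices take at most $N-1$ distinct values. When they are revealed one at a time, each repeats an earlier one with conditional probability at most $N/n$. So this case has probability at most $\binom{N+1}2N^2/n^2$.

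The main part is thus at most $(K/n+c_2/n^2)\Gamma$, uniformly in $s$.

*Step 5: The tail part.* By (13) and convexity,

$$\mathbb E\int\langle\operatorname{adj}(M^s)\bar Z,\bar Z\rangle\mathbf 1\{|\bar Z|>\rho\}\,dq\le\mathbb E\int\langle\mathsf A_IZ_a,Z_a\rangle\mathbf 1\{|\bar Z|>\rho\}\,dq .$$

Fix $q$, $I$ and $a$, and condition on the at most $N$ samples that they involve. Once $n\ge2N\operatorname{diam}(\Delta)/\rho$, these samples contribute at most $\rho/2$ to $|\bar Z|$.

Apply Hoeffding's inequality to each coordinate of the remaining sum. It bounds the conditional probability of $|\bar Z|>\rho$ by $2Ne^{-c_3n}$, where $c_3>0$ depends only on $\rho$, $N$ and $\Delta$. By (14), the tail part is at most $2Nc_1e^{-c_3n}\Gamma$.

*Step 6: Conclusion.* Insert (15) and these two bounds into (12), use $\int_0^1s\,ds=\frac12$, and let $\epsilon\to0$. For all sufficiently large $n$,

$$R_n^{\rm SA}\le\frac{1+\delta}2\Big(\frac Kn+\frac{c_2}{n^2}\Big)+N\varphi_{\max}c_1e^{-c_3n}.$$

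Since $\delta$ is arbitrary, $\limsup nR_n^{\rm SA}\le K/2$. ■
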